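# Stable blind recovery of a randomly perturbed image from one blurred observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image and a blur, both unknown apart from their frames, are to be recovered from one noisy copy of their full two-dimensional convolution. Generic uniqueness has been known since the 1980s. We prove polynomial stability. Let an arbitrary image of side about $n$ and norm at most one receive a Gaussian perturbation of size $\sigma$, and let the frame of the blur be a proper subset of that of the image. Suppose that the blur is perturbed independently in the same way, or is a normalized uniform box or lattice motion blur filling its frame. With probability $1-O(\delta)$, every factorization that fits the data within an inverse polynomial tolerance is close to the true one up to scale, and the error is amplified by a factor polynomial in $n/(\sigma\delta)$. For an arbitrary fixed blur of side $m$ and norm one the exponent is $O(m)$, and linear growth in $m$ cannot be avoided. We give an algorithm attaining these bounds with univariate root finding and $O(n^7)$ further operations.

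*Keywords:* Blind deconvolution, Image restoration, Signal recovery, Smoothed analysis, Approximate factorization.
*2010 MSC:* 94A08; 65F22; 68W40.

## 1. Introduction and Preliminaries

For a finite set $A\subset\mathbb Z^2$, let $\mathbb R^A$ and $\mathbb C^A$ be the spaces of arrays indexed by $A$, with the Euclidean norm $\|\cdot\|$. We identify an array $u$ with the polynomial $u(z)=\sum u_\alpha z^\alpha$, so that convolution becomes multiplication. Fix integers $n_1,n_2\ge2$ and put
$$n=\max\{n_1,n_2\},\quad I=\{0,\dots,n_1\}\times\{0,\dots,n_2\},\quad \emptyset\ne S\subsetneq I,\quad T=I+S .$$
We call

(i) $p\in\mathbb R^I$ an *image*;

(ii) $q\in\mathbb R^S$ a *blur*;

(iii) $b\in\mathbb R^T$ an *observation with noise level* $\varepsilon$ if $\|b-pq\|\le\varepsilon$.

Thus the whole blurred image is observed, including its border.

When the blur is known, restoration is a least squares problem, and hence a monotone variational inequality. Kitisak, Cholamjiak and Yambangwai [7] apply an inertial parallel CQ subgradient extragradient method to $N$ such problems,
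$$\min_x\tfrac12\|B_ix-b_i\|^2,\qquad i=1,\dots,N, \tag{1}$$
and report better restorations as $N$ grows. Their stated aim is to restore an image without knowing its blur, but their method takes the operators $B_i$ as input. If the blur is unknown, one must find $u\in\mathbb R^I$ and $v\in\mathbb R^S$ with $uv$ close to $b$. This problem is nonconvex. Since scale cannot be recovered, we measure the error by
$$\operatorname{err}(u,v)=\inf_{c\in\mathbb R\setminus\{0\}}\big(\|cu-p\|+\|v/c-q\|\big).$$

Hayes and McClellan [5] showed that almost every polynomial in two variables is irreducible. Lane and Bates [10] deduced that one noiseless observation generically suffices, and proposed to separate the zero set of $b$ into those of $p$ and $q$. This approach is regarded as very sensitive to noise [8].

Later work in computer algebra made the factorization problem linear. With $D_j=z_j\partial/\partial z_j$ and $D=(D_1,D_2)$, Ruppert [14] and Gao [2] use, in ordinary coordinates, the operator
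$$L_fg=f\,(D_2g_1-D_1g_2)-g_1D_2f+g_2D_1f,\qquad g=(g_1,g_2). \tag{2}$$
It satisfies $L_{pq}(qDp)=0$. Kaltofen and May [6] and Gao et al. [3] apply its singular values to noisy polynomials. Sommese, Verschelde and Wampler [16] sort roots on lines by component and then interpolate. Wu and Zeng [18] prove local Lipschitz continuity of the factors, with a condition number attached to each polynomial. These works do not give a noise tolerance or an error amplification that is polynomial in the degree.

Other guarantees for blind deconvolution assume more: several observations [4, 11, 19], a known random subspace containing one factor [1, 13], or sparsity [9]. To our knowledge, no polynomial stability bound has been proved for one observation under support constraints alone.

We prove such a bound in the smoothed model of Spielman and Teng [17]. Let
$$p=p_0+\sigma G,\qquad \|p_0\|\le1,\quad 0<\sigma\le1,\quad 0<\delta\le\tfrac12,\qquad K=\frac n{\sigma\delta}, \tag{3}$$
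where $p_0\in\mathbb R^I$ is arbitrary and $G$ is standard Gaussian in $\mathbb R^I$. On $X=(\mathbb C\setminus\{0\})^2$ put
$$\omega_A(z)=\max_{\alpha\in A}|z^\alpha|,\qquad [u](z)=\frac{|u(z)|}{\omega_A(z)}\quad(u\in\mathbb C^A),$$
and use the same notation for pairs of polynomials. Since $\omega_T=\omega_I\omega_S$, we have $[pq]=[p][q]$. Let $\nu$ be the product of two normalized area measures on the Riemann sphere. The blur enters through
$$V_q(\eta)=\nu\{z:[q](z)<\eta\}.$$

Theorem 2.8 states that if $q$ is fixed, $\|q\|\le K^2$ and $V_q(\eta)\le K^{-C_0}$, then with probability $1-\delta$ the problem is globally stable. The tolerated noise and the amplification are fixed powers of $K/\eta$. One can take $1/\eta$ polynomial in $K$ for perturbed blurs, and for uniform box and lattice motion blurs filling their frames. One can take $1/\eta=K^{O(m)}$ for every unit blur of side $m$. The main step is to show that the part of the curve $\{p=0\}$ that remains visible through the blur contains a connected network passing close to every point of a large compact piece of the curve.

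We end with notation. Give $X$ the flat metric and volume for which $s\mapsto ze^s=(z_1e^{s_1},z_2e^{s_2})$ is a local isometry. Put
$$X_R=\{z:|\log|z_j||\le R,\ j=1,2\},\qquad Z=\{z\in X:p(z)=0\},\qquad Z_R=Z\cap X_R .$$
The letter $C$ denotes absolute constants that may change from line to line. As $K\ge4$, numerical factors and powers of $n$, $1/\sigma$ and $1/\delta$ are absorbed in $K^C$.

Let $A$ be one of $I,S,T,T+T$, let $u\in\mathbb C^A$, and put $F(s)=u(ze^s)/\omega_A(z)$. For $|s|\le1/n$, the Cauchy–Schwarz inequality gives
$$e^{-6}\le\frac{\omega_A(ze^s)}{\omega_A(z)}\le e^6,\qquad |F|+|\nabla F|+|\nabla^2F|\le Cn^3\|u\|. \tag{4}$$
Thus $[u]$ is bounded by $K^C\|u\|$ and is Lipschitz with that constant. Also $\|uv\|\le Cn\|u\|\|v\|$ and $\|L_fg\|\le Cn^2\|f\|\|g\|$.

## 2. Main Result

Throughout this section $p$ is given by (3). The blur $q$ is deterministic and satisfies, for some $\eta\in(0,1]$,
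$$\|q\|\le K^2,\qquad V_q(\eta)\le K^{-C_0}. \tag{5}$$
The absolute constant $C_0$ is fixed in Lemma 2.4. Put $f=pq$ and $\Lambda=K/\eta$. We write $x\lesssim y$ for $x\le\Lambda^Cy$. The algorithm combines the operator (2) with the sorting and interpolation idea of [10, 16].

**Algorithm 2.1.** *(Parallel least squares separation)*

**Initialization:** Take $b\in\mathbb R^T$ and $\varepsilon>0$. Draw $\theta_1,\theta_2$ independently and uniformly from the complex disk of radius $1/n$ about $0$. Put $\Gamma_j=\{e^{\theta_j}\zeta:\zeta^{n_j+1}=1\}$. The *sampling lines* are $\{z_j=w\}$ with $w\in\Gamma_j$, $j=1,2$.

**Step 1.** On each sampling line where $b\not\equiv0$, compute the nonzero roots of $b$ to relative accuracy $\varepsilon$. Let $Y$ be the set of computed points with $[Db]\ge\sqrt\varepsilon$.

**Step 2.** For $z,z'\in Y$ and $g\in(\mathbb C^T)^2$, put $\rho_z(g)=\langle g(z),Db(z)\rangle/|Db(z)|^2$ and
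$$d(z,z')=\max\{|\rho_z(g)-\rho_{z'}(g)|:\ \|g\|^2+\varepsilon^{-2}\|L_bg\|^2\le1\}.$$

**Step 3.** For each $z\in Y$ on the line $z_1=e^{\theta_1}$, put $Y_z=\{z'\in Y:d(z,z')\le\sqrt\varepsilon\}$ and compute
$$u_z\in\operatorname{argmin}\Big\{\sum_{z'\in Y_z}[u](z')^2:\ u\in\mathbb R^I,\ u_{00}=1\Big\},\qquad v_z\in\operatorname*{argmin}_{v\in\mathbb R^S}\|u_zv-b\|.$$

**Step 4.** Return the pair $(u_z,v_z)$ with the least residual $\|u_zv_z-b\|$, or $(0,0)$ if there is none.

Step 1 involves at most $2n+2$ univariate polynomials of degree at most $2n$. In Step 2, $d(z,z')^2=\ell(\mathrm{Id}+\varepsilon^{-2}L_b^*L_b)^{-1}\ell^*$, where $\ell$ is the row vector of $\rho_z-\rho_{z'}$. Step 3 consists of $O(n)$ linear least squares problems, each with $O(n^2)$ rows and columns. Apart from root finding, the cost is therefore $O(n^7)$ operations in exact arithmetic.

**Lemma 2.2.** *Let $\gamma,h>0$ and let $F$ be holomorphic near the ball $|s|\le4h$ in $\mathbb C^2$. Suppose that $|\nabla F(0)|\ge\gamma$, $|\partial_1F(0)|\ge|\partial_2F(0)|$, $|F(0)|\le\gamma h/10$, and $|\nabla F-\nabla F(0)|\le\gamma/25$ on the ball. Then on $\{|s_1|<3h,\ |s_2|<h\}$ we have $|\partial_1F|\ge\gamma/2$. The zero set of $F$ there is the graph $s_1=\varphi(s_2)$ of a holomorphic function on $|s_2|<h$, with $|\varphi'|\le2$ and $|\varphi(0)|\le2|F(0)|/\gamma$.*

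*Proof.* Put $a=|\partial_1F(0)|\ge\gamma/\sqrt2$, so that $\gamma/25\le a/17$. For $|s_1|=3h$ and $|s_2|<h$,
$$|F(s)-\partial_1F(0)s_1|\le|F(0)|+ah+4ah/17<3ah .$$
Rouché's theorem gives exactly one zero $\varphi(s_2)$. The remaining assertions follow from $|\partial_1F-\partial_1F(0)|\le a/17$ and $|\partial_2F|\le18a/17$. □

For a polynomial of norm at most $K^C$ and $\gamma\le1$, (4) shows that the last hypothesis holds with $h=K^{-C}\gamma$.

**Lemma 2.3.** *There is a deterministic $R\le C\log K$ such that the following hold with probability at least $1-\delta/2$.*

*(a) $\|p\|\le K^C$. All coefficients of $p$, and all its values on $\Gamma_1\times\Gamma_2$, have modulus at least $K^{-C}$.*

*(b) On each sampling line $p$ has full degree. The set $\Sigma$ of its roots on these lines lies in $X_R$. At each root $[D_jp]\ge K^{-C}$, where $z_j$ is the variable along the line. On the parts of the lines outside $X_R$, $[p]\ge K^{-C}$.*

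*(c) $Z_R$ is connected.*

*(d) $[Dp]\ge K^{-C}$ on $Z_{R+1}$.*

*Proof.* Fix $\theta$. We discard four events, each of probability at most $\delta/8$.

First, $\|p\|\le K^C$ by Markov's inequality.

Second, consider the coefficients of $p$, its values on $\Gamma_1\times\Gamma_2$, and its constant and leading coefficients on each sampling line. Each of these $O(n^2)$ numbers is one coefficient of $p$ plus terms independent of that coefficient. It has modulus at most $t$ with probability at most $t/\sigma$. So we may assume that all have modulus at least $K^{-C}$. This gives (a).

Third, let $J=|p|+|\partial_1p|+|\partial_2p|$ on the closed unit bidisk, and put $y=\max_j|\operatorname{Im}z_j|$. The affine map
$$(p_{00},p_{10},p_{01})\mapsto(\operatorname{Re}p,\operatorname{Re}\partial_1p,\operatorname{Re}\partial_2p)(z)$$
has determinant one. If $y=|\operatorname{Im}z_1|$, the map
$$(p_{11},p_{20},p_{01},p_{10},p_{00})\mapsto(\operatorname{Im}\partial_2p,\operatorname{Im}\partial_1p,\operatorname{Re}\partial_2p,\operatorname{Im}p,\operatorname{Re}p)(z)$$
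is triangular, with determinant of modulus $2y^3$. The other case is symmetric. Conditioning on the remaining coefficients gives, for $0<t<1$,
$$\mathbb P(J(z)\le2t)\le K^C\min\{t^3,t^5/y^3\}.$$
The expected Lebesgue measure of $\{J\le2t\}$ is therefore at most
$$K^C\int_0^1\min\{t^3,t^5/y^3\}\,y\,dy\le K^Ct^{13/3}.$$
If $\|p\|\le K^C$ and $\min J\le t$, this measure is at least $K^{-C}t^4$. That event has probability at most $K^Ct^{1/3}$. So we may assume
$$|p|+|\partial_1p|+|\partial_2p|\ge K^{-C}\quad\text{on the closed unit bidisk}. \tag{6}$$
We assume the same for the three reflections of $p$, obtained by reversing rows or columns. Reflections correspond to $z_j\mapsto1/z_j$. They preserve $[p]$, and they preserve $[D_jp]$ on $Z$.

Fourth, let $P$ be the restriction of $p$ to a sampling line, or the polynomial formed by one of the four edges of the array, or the reversal of one of these. The three lowest coefficients of $P$ contain three distinct coefficients of $p$ as summands. As functions of these three, $(\operatorname{Re}P,\operatorname{Re}P')$ and $(\operatorname{Re}P,\operatorname{Im}P,\operatorname{Im}P')$ at $\zeta$ have maximal minors of modulus $1$ and $2y^2$ respectively, where $y=|\operatorname{Im}\zeta|$. The expected area of $\{|\zeta|\le1:|P|+|P'|\le2t\}$ is thus at most
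$$K^C\int_0^1\min\{t^2,t^3/y^2\}\,dy\le K^Ct^{5/2}.$$
Comparing with $K^{-C}t^2$ as before, we may assume for all these $O(n)$ polynomials that
$$|P|+|P'|\ge K^{-C}\quad\text{on the closed unit disk}. \tag{7}$$

On a sampling line with variable $\zeta$, the constant term dominates for $|\zeta|\le K^{-C}$ and the leading term dominates for $|\zeta|\ge K^C$. Together with (7), this gives (b) when $R$ is a large multiple of $\log K$.

Almost surely $p$ is irreducible over $\mathbb C$ [5]. Indeed, products of nonconstant factors of bidegrees $(a_1,a_2)$ and $(c_1,c_2)$ with $a_j+c_j=n_j$ lie in a subvariety of $\mathbb C^I$ of codimension at least $a_1c_2+a_2c_1>0$. Hence $Z$ is an irreducible curve, and so it is connected [15, Chapter VII, §2].

For $|w|\le K^{-C}$, the polynomial $p(\cdot,w)$ is a small perturbation of an edge polynomial. By (a) and (7), it has $n_1$ simple roots with moduli in $[K^{-C},K^C]$. Enlarge $R$ if necessary. Then $Z\cap\{|z_2|\le e^{-R}\}$ consists of $n_1$ disjoint punctured disks. On each of them $|\log|z_1||<R$, and each meets $Z_R$ exactly in its boundary circle. The same holds at the other three edges. So $Z$ is obtained from $Z_R$ by attaching disjoint pieces, each along one circle. A disconnection of $Z_R$ would extend to $Z$, which proves (c).

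Finally, (d) follows from (6) and its reflections, because $e^{-R-1}\ge K^{-C}$. □

By (d) and Lemma 2.2, there is a deterministic $h=K^{-C}\le1/(5n)$ with the following property. Every $z\in Z_{R+1}$ has a *chart*
$$\psi_z(t)=z\,e^{(\varphi(t),\,t)}\in Z,\qquad|t|<h,$$
possibly with the two variables exchanged. Its image contains all points of $Z$ at distance less than $h$ from $z$, and
$$|t-t'|\le\operatorname{dist}(\psi_z(t),\psi_z(t'))\le3|t-t'|,\qquad [D_1p]\ge K^{-C}\ \text{on the image}. \tag{8}$$

**Lemma 2.4.** *If $C_0$ is large enough, then with probability at least $1-\delta$ properties (a)–(d) hold together with the following.*

*(e) Every point of $Z_R$ is within $h/100$ of a point of $Z$ at which $[q]\ge\eta/2$.*

*(f) $\max\{[p],[q]\}\ge\eta/2$ at every point of $X_R$ on a sampling line.*

*Proof.* Let $B=\{z\in X_{R+1}:[p](z)<\eta,\ [q](z)<\eta\}$. On $X_{R+1}$ the density of $\nu$ is at least $K^{-C}$. Hence the deterministic set $\{[q]<\eta\}\cap X_{R+1}$ has volume at most $K^CV_q(\eta)$.

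For $z$ in the unit bidisk, the coefficients $p_{00}$ and either $p_{10}$ or $p_{01}$ give $\mathbb P(|p(z)|<\eta)\le K^C\eta^2/y$, where $y=\max_j|\operatorname{Im}z_j|$. The integral of $y^{-3/2}$ over this part of $X_{R+1}$ is at most $K^C$. By Hölder's inequality and reflection,
$$\mathbb E\operatorname{vol}B\le K^C\eta^2V_q(\eta)^{1/3}. \tag{9}$$
The position of each sampling line has density at most $n^2/\pi$ and is independent of $p$. So (9) also bounds the expected total area of $B$ on the sampling lines, after an increase of $C$.

Assume (a)–(d). If $z\in X_{R+1/2}$ and both $[p](z)$ and $[q](z)$ are less than $\eta/2$, then $B$ contains a ball of radius $K^{-C}\eta$ about $z$. If (f) fails, the area of $B$ on the lines is therefore at least $K^{-C}\eta^2$. If (e) fails at $z$, then $B$ contains such a ball about $\psi_z(t)$ for every $|t|\le h/300$, and Fubini's theorem gives $\operatorname{vol}B\ge K^{-C}\eta^2$.

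By Markov's inequality these events have total probability at most $K^CV_q(\eta)^{1/3}$, with $C$ independent of $C_0$. This is at most $\delta/2$ when $C_0$ is large. □

From now on we assume (a)–(f), and the arguments are deterministic.

**Lemma 2.5.** *There is a connected set $\Omega=\Omega_1\cup\dots\cup\Omega_M\subset Z$, with $M\le K^C$, such that:*

*(i) Each $\Omega_i$ lies in a chart, and any two of its points are joined in $\Omega_i$ by a path of length at most $C$. The graph that joins $i$ and $j$ when $\Omega_i\cap\Omega_j\neq\emptyset$ is connected.*

*(ii) $[q]\ge\Lambda^{-C}$ on $\Omega$.*

*(iii) $\sup_{Z_R}[u]\le C\sup_\Omega[u]$ for every $u$ in $\mathbb C^I$ or $\mathbb C^T$.*

*Proof.* Take a maximal $h/100$-separated subset of $Z_R$ and move each of its points as in (e). This gives $z^1,\dots,z^M\in Z$, with $M\le K^C$ and $[q](z^i)\ge\eta/2$. The closed balls of radius $h/50$ about these points cover $Z_R$, and each meets $Z_R$. By (c), the graph that joins $i$ and $j$ when $\operatorname{dist}(z^i,z^j)\le h/25$ is connected. Write $\psi_i=\psi_{z^i}$.

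We use Cartan's minimum modulus theorem [12, Chapter I, Theorem 11]. Let $Q$ be holomorphic on $|t|\le2er$, with $Q(0)=1$ and $|Q|\le M_0$, and let $0<\beta<1$. Then
$$\log|Q|\ge-\big(2+\log\tfrac{3e}{2\beta}\big)\log M_0$$
on $|t|\le r$, outside disks whose radii sum to at most $4\beta r$.

Apply this to $Q=q\circ\psi_i/q(z^i)$, with $r=h/6$, $\beta=10^{-4}$ and $M_0=K^C/\eta$. Outside exceptional disks of total radius at most $\beta h$, we obtain $[q]\circ\psi_i\ge\Lambda^{-C}$ on $|t|\le h/6$.

Some horizontal chord of this disk, at height less than $2\beta h$ in modulus, misses the exceptional disks. Let $E_i$ be the union of this chord and all circles $|t|=r'$, with $2\beta h\le r'\le h/6$, that miss them. Put $\Omega_i=\psi_i(E_i)$. The chord meets every such circle, which gives the path bound in (i). Property (ii) is clear. The part of $|t|\le h/6$ outside $E_i$ has area at most $3\beta h^2$.

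Suppose $\operatorname{dist}(z^i,z^j)\le h/25$. By (8), $\psi_j^{-1}\psi_i$ maps the disk $|t|\le h/25$ into $|t|\le4h/25<h/6$, and its inverse is $3$-Lipschitz. The points $t$ of this disk with $\psi_i(t)\notin\Omega_i\cap\Omega_j$ therefore have area at most
$$3\beta h^2+27\beta h^2<\pi h^2/625 .$$
Hence $\Omega_i$ meets $\Omega_j$. This proves (i) and the connectedness of $\Omega$.

Every point of $Z_R$ equals $\psi_i(t)$ for some $i$ and some $|t|\le h/50$, and $t$ is enclosed by a circle of $E_i$. The maximum principle for $u\circ\psi_i$ and (4) give (iii). □

**Lemma 2.6.** *For every $u\in\mathbb R^I$,*
$$\min_{c\in\mathbb R}\|u-cp\|\le K^C\max_\Sigma[u],\qquad \|u\|\le K^C\|pu\| .$$

*Proof.* By Parseval's identity, the norm of an element of $\mathbb C^I$ is at most $e^2$ times its largest modulus on $\Gamma_1\times\Gamma_2$. With (a), this gives the second inequality.

Put $\tau=\max_\Sigma[u]$. Fix $w\in\Gamma_2$, and let $a_k$ be the roots of $p(\cdot,w)$. By (b),
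$$\frac{u(\zeta,w)}{p(\zeta,w)}=c(w)+\sum_k\frac{a_k\,u(a_k,w)}{D_1p(a_k,w)}\cdot\frac1{\zeta-a_k},$$
and each residue has modulus at most $K^C\tau$. For $\zeta\in\Gamma_1$, the lower bound on $|p(\zeta,w)|$ in (a) and the derivative bound (4) give $|\zeta-a_k|\ge K^{-C}$. So $u/p$ varies by at most $K^C\tau$ along each row of the grid, and likewise along each column.

Hence $|u-cp|\le K^C\tau$ on the grid for some $c\in\mathbb C$. Apply Parseval's identity and replace $c$ by its real part. □

**Lemma 2.7.** *For every $g\in(\mathbb C^T)^2$ there is $\lambda\in\mathbb C$ such that $[g-\lambda Df]\lesssim\|L_fg\|$ on $Z_R$.*

*Proof.* Put $E=L_fg$ and $f_j=D_jf$. Consider one set $\Omega_i$, with the variables ordered as in (8). On $\Omega_i$ we have $[f_1]=[q][D_1p]\ge\Lambda^{-C}$. Near $\Omega_i$ define
$$\xi=g_1/f_1,\qquad\mu=g_2-\xi f_2,\qquad W=D_2-(f_2/f_1)D_1 .$$
Here $W$ is differentiation along the curve with respect to the chart parameter. Substitution in (2) gives
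$$E/f_1=f\,(W\xi-D_1\mu/f_1)+\mu .$$
Evaluate this identity and its $D_1$-derivative at points where $f=0$. The terms containing $D_1\mu$ cancel, and we obtain
$$\mu=\frac E{f_1},\qquad W\xi=\frac{f_1D_1E-ED_1f_1}{f_1^3}.$$

Since $E\in\mathbb C^{T+T}$ and $\omega_{T+T}=\omega_T^2$, it follows that $|\mu|/\omega_T\lesssim\|E\|$ and $|W\xi|\lesssim\|E\|$ on $\Omega_i$. Integrating along the paths of Lemma 2.5(i), we find a constant $\lambda_i$ with $[g-\lambda_iDf]\lesssim\|E\|$ on $\Omega_i$.

At a common point of $\Omega_i$ and $\Omega_j$ we have $[Df]\ge\Lambda^{-C}$, so $|\lambda_i-\lambda_j|\lesssim\|E\|$. The intersection graph is connected and has at most $K^C$ vertices. Thus $\lambda=\lambda_1$ serves on all of $\Omega$. Now apply Lemma 2.5(iii) to both components of $g-\lambda Df$. □

**Theorem 2.8.** *There are absolute constants $C_0,C_1$ with the following property. Let $n_1,n_2\ge2$ and $\emptyset\neq S\subsetneq I$. Let $p$ be given by (3), let the fixed blur $q\in\mathbb R^S$ satisfy (5), and put $\Lambda=K/\eta$. With probability at least $1-\delta$ over $G$ and $\theta$, the following hold for all $0<\varepsilon\le\Lambda^{-2C_1}$.*

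*(i) Every pair $u\in\mathbb R^I$, $v\in\mathbb R^S$ with $\|uv-pq\|\le\varepsilon$ satisfies*
$$\operatorname{err}(u,v)\le\Lambda^{C_1}\varepsilon. \tag{10}$$

*(ii) For every $b\in\mathbb R^T$ with $\|b-pq\|\le\varepsilon$, the output of Algorithm 2.1 satisfies (10).*

In (i), no bound on $\|u\|$ or $\|v\|$ and no closeness to $(p,q)$ is assumed. In (ii), the noise may depend on $p$ and $\theta$.

*Proof.* We work under (a)–(f), with $\varepsilon\le\Lambda^{-C}$ for a sufficiently large $C$.

(i) On $\Omega$ we have $[Df]=[q][Dp]\ge\Lambda^{-C}$. Hence, for $z\in\Omega$,
$$[uv](z)\lesssim\varepsilon,\qquad[D(uv)](z)\ge\Lambda^{-C}.$$
Also $\|uv\|\le K^C$. Apply Lemma 2.2 to $uv$ at $z$, with a radius $h'=\Lambda^{-C}$ independent of $z$. In a neighbourhood $U_z$ containing the open ball of radius $h'$ about $z$, the zero set of $uv$ is an analytic disk on which $D(uv)\neq0$. This disk passes within $\Lambda^C\varepsilon<h'/2$ of $z$.

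One of $u,v$ vanishes identically on the disk; call it the factor selected at $z$. The other factor has no zero in $U_z$, because such a zero would be a critical point of $uv$ on the disk. If $z'\in\Omega$ is within $h'/2$ of $z$, the factor selected at $z'$ has a zero in $U_z$, so it is the one selected at $z$. Since $\Omega$ is connected, the same factor $\chi\in\{u,v\}$ is selected everywhere.

Regard $\chi$ as an element of $\mathbb R^I$. It has a zero within $\Lambda^C\varepsilon$ of every point of $\Omega$, so $[\chi]\lesssim\varepsilon\|\chi\|$ on $\Omega$. By Lemma 2.5(iii), the same bound holds on $\Sigma\subset Z_R$. Lemma 2.6 gives $c\in\mathbb R$ with
$$\|\chi-cp\|\lesssim\varepsilon\|\chi\|. \tag{11}$$

Suppose $\chi=v$. At an index $\alpha\in I\setminus S$, (11) gives $|c||p_\alpha|\lesssim\varepsilon\|v\|$. Then (a) and (11) give $\|v\|\lesssim\varepsilon\|v\|$, which is impossible because $uv\ne0$. Thus $\chi=u$.

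By (11), after rescaling $(u,v)$ we have $\|u-p\|\lesssim\varepsilon$. By Lemma 2.6, multiplication by $u$ is then bounded below by $K^{-C}$ on $\mathbb R^I$. Since
$$u(v-q)=(uv-pq)+(p-u)q,$$
we obtain $\|v-q\|\lesssim\varepsilon$.

(ii) Let $a\in\Sigma$. By (b) and (f), the derivative of $f$ along its sampling line satisfies $[D_jf](a)\ge\Lambda^{-C}$. By Rouché's theorem and (4), Step 1 computes a point $z_a$ on that line with $\operatorname{dist}(z_a,a)\lesssim\varepsilon$. Moreover $[Db](z_a)\ge\Lambda^{-C}\ge\sqrt\varepsilon$, so $z_a\in Y$. Again by (4),
$$\Big|\rho_{z_a}(g)-\frac{\langle g(a),Df(a)\rangle}{|Df(a)|^2}\Big|\lesssim\varepsilon\|g\|. \tag{12}$$

If $g$ is feasible in Step 2, then $\|g\|\le1$ and $\|L_fg\|\lesssim\varepsilon$. By Lemma 2.7 and (12), all the numbers $\rho_{z_a}(g)$ are within $\Lambda^C\varepsilon$ of one constant. Therefore
$$d(z_a,z_{a'})\le\sqrt\varepsilon\qquad(a,a'\in\Sigma). \tag{13}$$

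Fix $a\in\Sigma$ on the line $z_1=e^{\theta_1}$. We claim that
$$[p](z)\lesssim\varepsilon\qquad(z\in Y_{z_a}). \tag{14}$$
For $z\in Y$ we have $[p][q]=[f]\lesssim\varepsilon$, while $\max\{[p],[q]\}\ge\Lambda^{-C}$ by (b) and (f). So the smaller of $[p](z)$ and $[q](z)$ is $\lesssim\varepsilon$.

Suppose the smaller one is $[q](z)$, and put $g^*=qDp$. Then
$$|\rho_z(g^*)|\le[g^*](z)/\sqrt\varepsilon\lesssim\sqrt\varepsilon .$$
On the other hand $g^*(a)=Df(a)$, so (12) gives $|\rho_{z_a}(g^*)-1|\lesssim\varepsilon$. Since $L_fg^*=0$, we have $\|g^*\|^2+\varepsilon^{-2}\|L_bg^*\|^2\lesssim1$. It follows that $d(z_a,z)\ge\Lambda^{-C}>\sqrt\varepsilon$, so $z\notin Y_{z_a}$. This proves (14).

Let $u=u_{z_a}$. Comparing with the feasible point $p/p_{00}$ and using (14), we get $[u]\lesssim\varepsilon$ on $Y_{z_a}$. By (13) and $\|u\|\ge1$, this gives $[u]\lesssim\varepsilon\|u\|$ on $\Sigma$. Lemma 2.6 yields $\|u-cp\|\lesssim\varepsilon\|u\|$ for some $c$.

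The coefficient at $(0,0)$ gives $|1-cp_{00}|\lesssim\varepsilon\|u\|$, and hence $\|u-p/p_{00}\|\lesssim\varepsilon\|u\|$. Thus $\|u\|\lesssim1$ and $\|u-p/p_{00}\|\lesssim\varepsilon$. Testing $v=p_{00}q$ in Step 3 shows that this candidate has residual $\lesssim\varepsilon$. The returned pair has no larger residual, so part (i) applies to it. Choosing $C_1$ large enough completes the proof. □

**Corollary 2.9.** *Let $q=q_0+\sigma G'$, where $q_0\in\mathbb R^S$, $\|q_0\|\le1$, and $G'$ is standard Gaussian in $\mathbb R^S$ and independent of $G$ and $\theta$. With probability at least $1-3\delta$, the conclusions of Theorem 2.8 hold with $\Lambda=K^{C_0+2}$.*

*Proof.* Markov's inequality gives $\|q\|\le K^2$ with probability at least $1-\delta$. For fixed $z$, condition on all coefficients except one whose monomial attains $\omega_S(z)$. This gives $\mathbb P([q](z)<\eta)\le\eta/\sigma$, and so $\mathbb EV_q(\eta)\le\eta/\sigma$. With $\eta=K^{-C_0-1}$, the second condition in (5) fails with probability at most $\delta$. Apply Theorem 2.8 conditionally on $q$. □

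## 3. Application to Signal Recovery

A signal is a polynomial in one variable. Its zero set is finite, so Lemma 2.3(c) has no counterpart. In fact one observation does not suffice, even without noise.

**Proposition 3.1.** *Let $x$ be a real polynomial of degree at least two whose coefficients have a joint density. Let $k$ be a fixed real polynomial of degree at least two. Almost surely there are real $u,v$, of the same degrees as $x,k$, with $uv=xk$ and $u$ not proportional to $x$.*

*Proof.* Almost surely $x$ and $k$ have no common root. Take real quadratic factors $x_1$ of $x$ and $k_1$ of $k$. Put $u=xk_1/x_1$ and $v=kx_1/k_1$. □

Additional filters supply the missing dimension. Identifiability from several channels is classical [19], and Theorem 2.8 gives the following stable version.

**Corollary 3.2.** *Let $k_0,\dots,k_{N-1}$, with $N\ge3$, be filters of length $n_1+1\ge3$, and let the signal $x$ have length $m+1\le n_1+1$. Suppose that the array of filters and the signal are independent Gaussian perturbations of size $\sigma$ of arrays of norm at most one. Put $K=\max\{n_1,N-1\}/(\sigma\delta)$. There is an absolute $C$ such that, with probability at least $1-3\delta$, Algorithm 2.1 recovers the signal and all the filters, up to one scalar and with error at most $K^C\varepsilon$, from the products $k_ix$ with total noise at most $\varepsilon\le K^{-2C}$.*

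*Proof.* Apply Corollary 2.9 to $p=\sum_ik_i(z_1)z_2^i$ and $q=x(z_1)$, with $S=\{0,\dots,m\}\times\{0\}$. □

## 4. Application to Image Recovery Problem

We now verify (5) for blurs that are not random.

**Corollary 4.1.** *Let $p$ be given by (3), and let $q\in\mathbb R^S$ be fixed, with $\|q\|=1$.*

*(i) If $S\subset\{0,\dots,m\}^2$ with $1\le m\le n$, then Theorem 2.8 applies with $\Lambda\le K^{Cm}$.*

*(ii) If $S$ is a rectangle or an arithmetic progression in $\mathbb Z^2$, and $q$ is constant on $S$, then it applies with $\Lambda\le K^C$.*

*Proof.* (i) Write a polynomial of degree at most $m$ as
$$P(\zeta)=c\prod_{k=1}^m(a_k\zeta+c_k),\qquad|a_k|^2+|c_k|^2=1 .$$
Its coefficients have modulus at most $2^{m/2}|c|$. For $0<t<1$, each set $\{|a_k\zeta+c_k|<t(1+|\zeta|^2)^{1/2}\}$ has spherical measure $t^2$. Outside a set of measure $mt^2$, therefore,
$$|P(\zeta)|\ge(t/\sqrt2)^m\max\{1,|\zeta|\}^m\max_j|P_j| .$$
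Some coefficient of $q$ has modulus at least $1/(m+1)$. Applying the last bound in each variable gives
$$V_q\big((t^2/2)^m/(m+1)\big)\le2mt^2 .$$
Take $t^2=K^{-C_0}/(2m)$.

(ii) Up to a monomial and a normalizing divisor of size at most $n+1$, the blur is a product of at most two factors $1+\zeta+\dots+\zeta^k$, where $\zeta=z^\alpha$ and $\alpha\neq0$. For $|\zeta|\le1$ such a factor has modulus at least $|1-\zeta^{k+1}|/2$. For $|\zeta|>1$, divide by $\zeta^k$ and replace $\zeta$ by $1/\zeta$.

Under $\nu$ the argument of $\zeta^{k+1}$ is uniform. So the normalized modulus of a factor is less than $t/2$ with probability at most $t/2$. Hence $V_q(t^2/(4(n+1)))\le t$. Take $t=K^{-C_0}$. □

Part (i) covers the fixed Gaussian, out-of-focus and motion blurs used in [7], under the full-convolution model. It allows the blur to be reducible or to have repeated factors. The next result concerns the blind form of (1). With several observations, only the set on which *all* the blurs are small matters, and this set shrinks as $N$ grows.

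**Corollary 4.2.** *Let $p$ be given by (3). Let $q_1,\dots,q_N\in\mathbb R^S$ be fixed blurs of norm at most one, and suppose that*
$$\nu\{\max_i[q_i]<\eta\}\le\tfrac12K^{-C_0},\qquad0<\eta\le1 .$$
*Put $\Lambda_N=NK/\eta$. There is an absolute $C$ such that the following holds with probability at least $1-2\delta$. From observations of the $pq_i$ with noise level $\varepsilon\le\Lambda_N^{-2C}$, one run of Algorithm 2.1 and $N$ least squares problems recover $p$ and all the $q_i$, up to one scalar, with error at most $\Lambda_N^C\varepsilon$.*

*Proof.* Draw independent $c_i$ uniformly from $[-1,1]$, and put $q=N^{-1}\sum c_iq_i$ and $b=N^{-1}\sum c_ib_i$. At a point where some $[q_i]\ge\eta$, we have $\mathbb P([q]<t\eta/N)\le t$. Take $t=\delta K^{-C_0}/2$. By Markov's inequality, with probability at least $1-\delta$ condition (5) holds with $t\eta/N$ in place of $\eta$.

Theorem 2.8 then gives $u$ with $\|cu-p\|\le\Lambda_N^C\varepsilon$ for some $c\ne0$. Let $v_i$ minimize $\|uv-b_i\|$ over $\mathbb R^S$. Comparison with $cq_i$ shows that its residual is at most $\Lambda_N^C\varepsilon$. By Lemma 2.6, multiplication by $cu$ is bounded below by $K^{-C}$. Hence $\|v_i/c-q_i\|\le\Lambda_N^C\varepsilon$. □

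Neither the dependence on the blur nor the perturbation of the image can be removed.

**Proposition 4.3.** *(i) Let $n_1=n$, $1\le m\le n$, and $q=(1+z_1)^m/\|(1+z_1)^m\|$. For every image $p$ and all sufficiently small $\varepsilon>0$, there is $u\in\mathbb R^I$ with $\|uq-pq\|=\varepsilon$ and*
$$\operatorname{err}(u,q)\ge\frac{(n/m)^m}{(2+\|p\|)\sqrt{n+1}}\;\varepsilon .$$
*In particular, for $m\le\sqrt n$ the exponent in Corollary 4.1(i) must grow linearly with $m$.*

*(ii) If $|S|\ge2$ and $\|q\|=1$, there are a unit image $p_0$ and a pair $(u,v)$ such that $p=p_0+\sigma G$ satisfies $\|uv-pq\|\le Cn\sigma\|G\|$ and $\operatorname{err}(u,v)\ge1$.*

*Proof.* (i) Put $\ell=\lfloor n/m\rfloor+1$ and $r=\big(\sum_{j<\ell}(-z_1)^j\big)^m\in\mathbb R^I$. Then $(1+z_1)^mr=(1-(-z_1)^\ell)^m$, so $\|qr\|=1$. Also
$$\|r\|\ge|r(-1)|/\sqrt{n+1}=\ell^m/\sqrt{n+1}.$$
Take $u=p+\varepsilon r$. If $\|cu-p\|+\|q/c-q\|=\Delta\le1$, then $|1/c-1|\le\Delta$, and
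$$\varepsilon\|r\|=\|(cu-p)/c+(1/c-1)p\|\le(2+\|p\|)\Delta .$$

(ii) Take a unit vector $v\in\mathbb R^S$ orthogonal to $q$, and put $p_0=v$ and $u=q$. Then $uv-pq=-\sigma Gq$, while $\|v/c-q\|\ge1$ for all $c\neq0$. □

## 5. Conclusions

One full convolution determines a randomly perturbed image and an unknown blur satisfying (5), with global stability polynomial in $n$, $1/\sigma$, $1/\delta$ and $1/\eta$. Univariate root finding and linear least squares suffice to carry out the recovery. For signals the corresponding statement is false with one observation. For images, further observations weaken the condition on the blurs.

The result has three limitations. The border of the blurred image must be observed. The tolerated noise is inverse polynomial in these parameters. The absolute exponents are large and have not been optimized, so we make no claim about practical noise levels. It remains open whether (5) can be replaced by a condition on the frequency response of the blur on the torus $|z_1|=|z_2|=1$ alone.

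## References

[1] A. Ahmed, B. Recht, J. Romberg, Blind deconvolution using convex programming. IEEE Transactions on Information Theory, (2014), 60(3), 1711-1732.

[2] S. Gao, Factoring multivariate polynomials via partial differential equations. Mathematics of Computation, (2003), 72, 801-822.

[3] S. Gao, E. Kaltofen, J. May, Z. Yang, L. Zhi, Approximate factorization of multivariate polynomials via differential equations. Proceedings of ISSAC, (2004), 167-174.

[4] G. Harikumar, Y. Bresler, Perfect blind restoration of images blurred by multiple filters: theory and efficient algorithms. IEEE Transactions on Image Processing, (1999), 8(2), 202-219.

[5] M.H. Hayes, J.H. McClellan, Reducible polynomials in more than one variable. Proceedings of the IEEE, (1982), 70(2), 197-198.

[6] E. Kaltofen, J. May, On approximate irreducibility of polynomials in several variables. Proceedings of ISSAC, (2003), 161-168.

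[7] P. Kitisak, W. Cholamjiak, D. Yambangwai, An inertial parallel CQ subgradient extragradient method for variational inequalities application to signal-image recovery. Results in Nonlinear Analysis, (2021), 4(4), 217-234.

[8] D. Kundur, D. Hatzinakos, Blind image deconvolution. IEEE Signal Processing Magazine, (1996), 13(3), 43-64.

[9] H.-W. Kuo, Y. Zhang, Y. Lau, J. Wright, Geometry and symmetry in short-and-sparse deconvolution. SIAM Journal on Mathematics of Data Science, (2020), 2(1), 216-245.

[10] R.G. Lane, R.H.T. Bates, Automatic multidimensional deconvolution. Journal of the Optical Society of America A, (1987), 4(1), 180-188.

[11] K. Lee, N. Tian, J. Romberg, Fast and guaranteed blind multichannel deconvolution under a bilinear system model. arXiv:1610.06469, (2016).

[12] B.Ja. Levin, Distribution of Zeros of Entire Functions. Revised edition, American Mathematical Society, Providence, (1980).

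[13] X. Li, S. Ling, T. Strohmer, K. Wei, Rapid, robust, and reliable blind deconvolution via nonconvex optimization. Applied and Computational Harmonic Analysis, (2019), 47(3), 893-934.

[14] W.M. Ruppert, Reducibility of polynomials $f(x,y)$ modulo $p$. Journal of Number Theory, (1999), 77, 62-70.

[15] I.R. Shafarevich, Basic Algebraic Geometry 2. Second edition, Springer, Berlin, (1994).

[16] A.J. Sommese, J. Verschelde, C.W. Wampler, Numerical factorization of multivariate complex polynomials. Theoretical Computer Science, (2004), 315, 651-669.

[17] D.A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM, (2004), 51(3), 385-463.

[18] W. Wu, Z. Zeng, The numerical factorization of polynomials. Foundations of Computational Mathematics, (2017), 17, 259-286.

[19] G. Xu, H. Liu, L. Tong, T. Kailath, A least-squares approach to blind channel identification. IEEE Transactions on Signal Processing, (1995), 43(12), 2982-2993.
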